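\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
\newcommand{\Sweep}{\textnormal{\textsc{Sweep}}}
\DeclareMathOperator{\SQ}{SQ}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}

\title{A Simple Distributed Laplacian Solver via Part-Wise Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
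\maketitle

\begin{abstract}
Anagnostides et al.\ (DISC '22) proved that a Laplacian system with polynomially
bounded integer weights on a known $n$-node network $G$ can be solved to accuracy
$\eps$, with high probability, in $n^{o(1)}\SQ(G)\log(1/\eps)$ rounds, where $\SQ(G)$
is the shortcut quality. They also gave bounds for unknown networks and for the HYBRID
model. Their proof develops a congested form of part-wise aggregation and uses it inside
the recursive solver of Forster et al.\ (FOCS '21).

We give a short proof of these upper bounds that uses neither ingredient. We show that
$\polylog(n)\log(1/\eps)$ \emph{ordinary} part-wise aggregations and CONGEST rounds
suffice. For known networks this also improves the bound to
$\tO(\SQ(G))\log(1/\eps)$.

The solver is a list of damped Jacobi steps. To extend the list, we run it on $O(\log n)$
random vectors, regard the outputs as an embedding of the nodes, and cut the embedding
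with two randomly shifted grids. The core of the analysis is a telescoping sum and the
Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

Since the nearly-linear time solver of Spielman and Teng~\cite{ST14}, Laplacian systems
have become a standard subroutine in graph algorithms, and sequential solvers have become
much simpler~\cite{KOSZ13,KS16}. Distributed solvers have remained complicated. Forster,
Goranci, Liu, Peng, Sun, and Ye~\cite{FGL21} gave a CONGEST algorithm with
$n^{o(1)}(\sqrt n+D)\log(1/\eps)$ rounds on networks of hop-diameter $D$. Anagnostides
et al.~\cite{ALHZG22} then replaced the worst-case term $\sqrt n+D$, for known networks,
by the \emph{shortcut quality} $\SQ(G)$. This parameter measures the cost of
\emph{part-wise aggregation}: computing a sum or a minimum in each of several disjoint
connected sets of nodes.

The proof in~\cite{ALHZG22}, which is the only one we know, has two layers. The first is
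the solver of~\cite{FGL21}, a recursion that combines low-stretch trees, spectral
sparsifiers, sparsified Cholesky factorization, and minor Schur complements. The last of
these rests on the localization of electrical flows and on matrix martingales. This
solver aggregates over \emph{overlapping} sets. The second layer therefore extends the
shortcut framework to overlapping parts, using layered graphs and a characterization of
$\SQ(G)$ that comes from network coding gaps. This prompts the following question:

\begin{quote}
\centering
\textit{Is there a direct reduction from Laplacian systems to ordinary part-wise
aggregation?}
\end{quote}

The lack of such a reduction is the obstacle singled out
in~\cite[Section~1.1.1]{ALHZG22}. We give one, with polylogarithmic overhead and an
elementary proof.

\subsection{Overview of our Contributions and Techniques}

We first describe the one operation from which the solver is built, and then state the
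results.

\subsubsection{Part-Wise Relaxation}

Partition the nodes into connected parts, and give each part $P$ a vector $\phi_P$
supported on $P$. In a \emph{part-wise relaxation}, each part improves the current
solution by a damped line search in the direction $\phi_P$. This costs one sum per part,
and it never increases the energy of the error. The task is to find $\polylog(n)$
relaxations whose composition shrinks \emph{every} error vector.

Let $X$ be the matrix that maps the initial error to the error left by the relaxations
chosen so far. Its rows embed the nodes in $\R^n$, and our potential is the energy of this
embedding. The nodes cannot afford to compute $X$. They can, however, compute a projection
of its rows to $O(\log n)$ dimensions, by running the relaxations on random vectors. We
cut the projected points with randomly shifted grids, and let $\phi_P$ be a bump that
decays towards the walls of its cell.

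To see why this makes progress, interpolate the embedding from one representative per
cell. At the finest scale the interpolant is almost $X$, and at the coarsest it is
constant. The difference between two consecutive scales is an average of low-energy
combinations of bumps. There are only $O(\log n)$ scales, so $X$ correlates with the bumps
of a random scale. Consequently, relaxing along them removes a $1/\polylog(n)$ fraction of
the potential in expectation (Theorem~\ref{thm:progress}).

\subsubsection{Distributed Laplacian Solvers}

As in~\cite{ALHZG22}, the network is connected and its weights are positive integers
bounded by $\poly(n)$. The right-hand side is a real vector with sum zero, and the binary
exponent of each nonzero entry fits in a message. Definition~\ref{def:system} fixes these
conventions and the error measure. Repeating the step above gives our reduction.

\begin{theorem}\label{thm:reduction}
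For every $0<\eps\le 1/2$, a Laplacian system on an $n$-node network can be solved with
error $\eps$, with high probability, using $\polylog(n)\log(1/\eps)$ CONGEST rounds and
calls to a part-wise aggregation oracle.
\end{theorem}

The known algorithms for part-wise aggregation then yield the following
bounds.\footnote{The notations $\tO(\cdot)$ and $\widetilde\Omega(\cdot)$ hide factors of
$\polylog(n)$.}

\begin{theorem}\label{thm:models}
Let $G$ be an $n$-node network with hop-diameter $D$ and minor density $\delta$, and let
$0<\eps\le1/2$. With high probability, a Laplacian system on $G$ can be solved with error
$\eps$ in
\begin{itemize}
\item $\tO(\SQ(G))\log(1/\eps)$ rounds of Supported-CONGEST;
\item $n^{o(1)}\poly(\SQ(G))\log(1/\eps)$ rounds of CONGEST;
\item $\tO(\delta D)\log(1/\eps)$ rounds of CONGEST;
\item $\tO(\sqrt n+D)\log(1/\eps)$ rounds of CONGEST;
\item $\polylog(n)\log(1/\eps)$ rounds of HYBRID.
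\end{itemize}
\end{theorem}

The first three items imply the main theorem of~\cite{ALHZG22} (Theorem~1.2 there). The
fourth implies~\cite[Theorem~1]{FGL21}, and the fifth
implies~\cite[Theorem~1.3]{ALHZG22}. In every item but the second, a factor $n^{o(1)}$
becomes polylogarithmic. By the $\widetilde\Omega(\SQ(G))$ lower bound
of~\cite[Proposition~1.1]{ALHZG22}, the first item is universally optimal up to
polylogarithmic factors when $\eps\ge1/\poly(n)$.

We prove Theorem~\ref{thm:reduction} in full from textbook inequalities, including the
bounds on message sizes. Theorem~\ref{thm:models} additionally cites algorithms for
ordinary part-wise aggregation, as~\cite{ALHZG22} does. Our proofs use no result
of~\cite{ALHZG22} or~\cite{FGL21}, and no other Laplacian solver. We do not reprove the
lower bound or the results on congested aggregation in~\cite{ALHZG22}.

\subsection{Further Related Work}

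The individual ideas in our proof have precedents. Our update is a damped subspace
correction, and it is classical that a low-energy decomposition into subspaces implies
convergence; see Xu~\cite{Xu92}, and Griebel and Oswald~\cite{GO12} for randomly chosen
subspaces. Kelner et al.~\cite{KOSZ13} analyze a Laplacian solver through the expected
energy drop of a random update, although theirs performs a nearly-linear number of updates
in sequence.

The closest algorithms come from adaptive and bootstrap algebraic multigrid~\cite{BBKL11}.
In particular, the composite solvers of D'Ambra and Vassilevski~\cite{DV19} test the
current solver on a random vector and append a component built from the surviving error.
Grouping nodes by their values on such test vectors is the \emph{algebraic distance} of
Ron, Safro, and Brandt~\cite{RSB11}. Methods of this kind perform well
empirically~\cite{LB12,Liv26}, but we know of no polylogarithmic worst-case bound for them
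on general graphs. A potential defined on an implicit matrix and probed by random
projections also drives the cut-matching game~\cite{KRV09}.

Averaging over random partitions to obtain a Lipschitz interpolant is a technique of Lee
and Naor~\cite{LN05}. Lee, Oveis Gharan, and Trevisan~\cite{LOT14} obtain disjointly
supported functions of low energy from random partitions of a spectral embedding. Our
telescoping sum is modeled on $\ell_1$-oblivious routing. There, Sherman~\cite{She17}
routes through a hierarchy of grids, and Rozho\v{n} et al.~\cite{RGH22} couple consecutive
scales by multiplying their weights. The latter paper, following~\cite{ZGY22}, reduces
approximate shortest paths to $\tO(1)$ aggregations for constant accuracy. To our
knowledge, the new step here is to apply these metric tools to the solver's own error
matrix, which gives Theorem~\ref{thm:progress}.

\section{Preliminaries}\label{sec:prelim}

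\paragraph{General notation}
The network is a simple connected graph $G=(V,E)$ with $V=\{1,\dots,n\}$, $n\ge2$, and
weights $w_{uv}\in\{1,\dots,W\}$, where $W\le\poly(n)$. Its Laplacian is $L$, with
pseudo-inverse $L^\dagger$. We set $M:=n^2W$. For a vector $y$ and a positive
semi-definite matrix $A$, let $\|y\|_A:=\sqrt{y^\top Ay}$. For matrices
$X,Y\in\R^{n\times d}$ with rows $X_v,Y_v$, let
\[
\langle X,Y\rangle_L:=\tr(X^\top LY)
=\sum_{\{u,v\}\in E}w_{uv}\,\langle X_u-X_v,\,Y_u-Y_v\rangle .
\]
We call $\|X\|_L^2:=\langle X,X\rangle_L$ the \emph{energy} of $X$. The following crude
bounds are proved in Appendix~\ref{app:proofs}.

\begin{fact}\label{fact:crude}
We have $\tr L=2\sum_{e\in E}w_e\le M$, and the nonzero eigenvalues of $L$ lie in
$[1/M,M]$. Moreover, $\|X_u-X_v\|_2\le\sqrt n\,\|X\|_L$ for every $X$ and all $u,v\in V$.
\end{fact}

\paragraph{Communication models}
In one round of CONGEST, adjacent nodes exchange $O(\log n)$ bits. Local computation is
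free. A node initially knows $n$, $W$, its ID, and its incident edges and weights. In
Supported-CONGEST it also knows the unweighted graph $G$. HYBRID adds to CONGEST the
node-capacitated clique (NCC)~\cite{AGG19}, in which each node can send and receive
$O(\log n)$ further messages per round, to and from arbitrary nodes. \emph{With high
probability} means with probability at least $1-n^{-c}$, for any desired constant $c$.

\begin{definition}[Laplacian System]\label{def:system}
Each node $v$ is given a real number $b(v)$, with $\sum_v b(v)=0$. The binary exponent of
each nonzero $b(v)$ has $O(\log n)$ bits; its precision is unrestricted. To solve the
system \emph{with error $\eps$}, each node must output $x(v)$ such that
\[
\|x-L^\dagger b\|_L\le\eps\cdot\min\{\|b\|_{L^\dagger},\|b\|_L\}.
\]
\end{definition}

Both normalizations appear in~\cite{ALHZG22}, and the minimum covers the two at once.

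\paragraph{Low-Congestion Shortcuts}
Our reduction communicates over long distances only through the following primitive of
Ghaffari and Haeupler~\cite{GH16}.

\begin{definition}[Part-Wise Aggregation]
The set $V$ is partitioned into parts, each inducing a connected subgraph and each named
by the ID of one of its members. Every node knows the name of its part and holds an
$O(\log n)$-bit integer. Every node must learn the sum (or the minimum, or the maximum) of
the integers in its part.
\end{definition}

The \emph{shortcut quality} $\SQ(G)$ is the least $Q$ with the following property. For all
disjoint connected parts $P_1,P_2,\dots$ there are subgraphs $H_1,H_2,\dots$ and numbers
$c+d\le Q$ such that each $G[P_j]\cup H_j$ has diameter at most $d$ and each edge lies in
at most $c$ of the $H_j$. Taking the single part $V$ shows that $D\le\SQ(G)$. The
\emph{minor density} $\delta$ is the largest ratio of edges to nodes in a minor of $G$.

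\begin{theorem}[Known Aggregation Algorithms]\label{thm:pa}
Part-wise aggregation can be solved with high probability
\begin{itemize}
\item in Supported-CONGEST, in $\tO(\SQ(G))$ rounds~\cite{HWZ21};
\item in CONGEST, in $n^{o(1)}\poly(\SQ(G))$ rounds~\cite{HRG22}, in $\tO(\delta D)$
rounds~\cite{GH21}, and in $\tO(\sqrt n+D)$ rounds~\cite{GH16};
\item in NCC, in $O(\log n)$ rounds~\cite[Theorems 2.3--2.5]{AGG19}.
\end{itemize}
\end{theorem}

We need two standard uses of the primitive, also proved in Appendix~\ref{app:proofs}.

\begin{fact}\label{fact:routines}
\emph{(i)} If each node knows its incident edges in a set $E'\subseteq E$, then with high
probability $O(\log n)$ rounds and aggregations suffice to name each connected component
of $(V,E')$ by one of its members.
\emph{(ii)} Part-wise sums of $B$-bit integers take $O(1+B/\log n)$ aggregations.
\end{fact}

\section{Part-Wise Relaxation}\label{sec:relax}

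This section involves no communication. We define the basic step, give a random rule for
choosing it (Section~\ref{sec:sample}), and show that the rule makes progress
(Section~\ref{sec:progress}).

\begin{definition}[Part-Wise Relaxation]
A \emph{relaxation} consists of a partition $\cP$ of $V$ into connected parts and a vector
$\phi\in\Z^n$. For $P\in\cP$, let $\phi_P$ equal $\phi$ on $P$ and zero elsewhere, and let
$d_P$ be the power of two with $2\|\phi_P\|_L^2\le d_P<4\|\phi_P\|_L^2$. \emph{Applying}
the relaxation to $x$, with right-hand side $b$, is the update
\begin{equation}\label{eq:update}
x\ \leftarrow\ x+\sum_{P\in\cP}\frac{\phi_P^\top(b-Lx)}{d_P}\,\phi_P .
\end{equation}
A part with $\|\phi_P\|_L=0$ has $L\phi_P=0$. We omit it from every sum that divides by
$d_P$ or $\|\phi_P\|_L$.
\end{definition}

Powers of two are used only to keep the arithmetic exact. If $Lx^*=b$, the update
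multiplies the error $x-x^*$ by the \emph{error matrix}
\[
R:=I-\sum_{P\in\cP}\frac{\phi_P\phi_P^\top L}{d_P}.
\]

\begin{lemma}[Energy Drop]\label{lem:drop}
For every relaxation and every $X\in\R^{n\times n}$, we have
$\|RX\|_L^2\le\|X\|_L^2-\Gamma/4$, where
\[
\Gamma:=\sum_{P\in\cP}\frac{\|g_P\|_2^2}{\|\phi_P\|_L^2}
\qquad\text{and}\qquad g_P:=X^\top L\phi_P .
\]
\end{lemma}

\begin{proof}
Write $RX=X-Y$ with $Y=\sum_P\phi_Pg_P^\top/d_P$. Then
$\langle X,Y\rangle_L=\sum_P\|g_P\|_2^2/d_P\ge\Gamma/4$. Each edge meets at most two
parts, so
\[
\|Y\|_L^2\le2\sum_P\frac{\|\phi_P\|_L^2\,\|g_P\|_2^2}{d_P^2}\le\langle X,Y\rangle_L .
\]
Hence $\|X-Y\|_L^2\le\|X\|_L^2-\langle X,Y\rangle_L\le\|X\|_L^2-\Gamma/4$.
\end{proof}

\subsection{Relaxations from Random Grids}\label{sec:sample}

Fix the parameters
\[
N:=40M^3,\qquad k:=\lceil16\ln n\rceil,\qquad h:=\lceil\log_2(NM)\rceil=O(\log n).
\]
A \emph{random grid of level $i$} is the standard tiling of $\Z^k$ by translates of the
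cube $\{0,\dots,2^i-1\}^k$, shifted by a uniformly random vector of that cube. The
\emph{depth} of a point of $\Z^k$ is its $\ell_\infty$-distance to the nearest point of
$\Z^k$ outside its own cube.

Given $X\in\R^{n\times n}$, the procedure $\Sample(X)$ draws a relaxation $(\cP,\phi)$ as
follows.
\begin{enumerate}
\item Draw $S\in\{-1,1\}^{n\times k}$ uniformly, and let $Z:=\lfloor XS\rfloor$, rounded
entrywise. This places node $v$ at the point $Z_v\in\Z^k$.
\item Draw $i\in\{0,\dots,h-1\}$ uniformly, and draw independent random grids of levels
$i$ and $i+1$. Let $\psi_i(v)$ and $\psi_{i+1}(v)$ be the depths of $Z_v$ in these grids.
\item Set $\phi(v):=\psi_i(v)\,\psi_{i+1}(v)$. Keep an edge $\{u,v\}$ if $Z_u$ and $Z_v$
share a cube in both grids, and let $\cP$ be the partition of $V$ into connected
components under the kept edges.
\end{enumerate}

The main result of this section is the following.

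\begin{theorem}[Progress]\label{thm:progress}
Suppose that $8\sqrt M\le\|X\|_L\le N\sqrt M$, and let $R$ be the error matrix of
$\Sample(X)$. Then
\[
\E\,\|RX\|_L^2\le(1-\gamma)\|X\|_L^2,\qquad\text{where }\gamma:=\frac1{10^7k^5h^2}.
\]
\end{theorem}

\subsection{The Progress of a Random Relaxation}\label{sec:progress}

We prove one lemma for each step of $\Sample$, and then combine them.

\begin{lemma}[Projection]\label{lem:projection}
If $\|X\|_L\ge\sqrt M$, then with probability at least $1/2$ both of the following hold:
\begin{enumerate}
\item[(a)] $\|X_u-X_v\|_2\le2\,(\|Z_u-Z_v\|_\infty+1)$ for all $u,v\in V$;
\item[(b)] $\|Z\|_L\le3\sqrt k\,\|X\|_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed vector $a$ and a uniform sign vector $s$, we have
$\E\langle a,s\rangle^2=\|a\|_2^2$ and $\E\langle a,s\rangle^4\le3\|a\|_2^4$. By the
Paley--Zygmund inequality, $|\langle a,s\rangle|\ge\|a\|_2/2$ with probability at least
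$3/16$. Take $a=X_u-X_v$. All $k$ columns of $S$ miss this bound with probability at most
$e^{-3k/16}\le n^{-3}$. Rounding changes the difference of two entries by less than $1$.
By a union bound over pairs, (a) fails with probability at most $1/(2n)\le1/4$.

Next, $\E\|XS\|_L^2=k\|X\|_L^2$. By Markov's inequality, $\|XS\|_L\le2\sqrt k\|X\|_L$ with
probability at least $3/4$. This implies (b), because
$\|XS-Z\|_L\le\sqrt{kM}\le\sqrt k\|X\|_L$.
\end{proof}

\begin{lemma}[Mean Depth]\label{lem:depth}
In a random grid of level $i$, all points have the same expected depth $\mu_i$, and
$\mu_i\ge2^i/(4k)$.
\end{lemma}

\begin{proof}
Let $r=2^i$. The position $t\in\{0,\dots,r-1\}^k$ of any given point within its cube is
uniform, and its depth is $\min_j\min\{t_j+1,\,r-t_j\}$. For real $\tau\ge0$, a union
bound over $j$ shows that the depth is at most $\tau$ with probability at most $2k\tau/r$.
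Thus $\mu_i\ge\int_0^{r/(2k)}(1-2k\tau/r)\,d\tau=r/(4k)$.
\end{proof}

\begin{lemma}[Energy of the Bumps]\label{lem:bumps}
For every outcome of $\Sample$, we have
$\sum_{P\in\cP}\|\phi_P\|_L^2\le9r^2\|Z\|_L^2$, where $r=2^i$.
\end{lemma}

\begin{proof}
Note that $\psi_i\le r$ and $\psi_{i+1}\le2r$. Fix an edge $\{u,v\}$, and let
$\Delta:=\|Z_u-Z_v\|_\infty\le\|Z_u-Z_v\|_2$. It suffices to show that this edge
contributes at most $9r^2\Delta^2w_{uv}$ to the sum.

If $u$ and $v$ lie in the same part, then $Z_u$ and $Z_v$ share a cube in each grid. In
each grid their depths are distances to the same set, and so differ by at most $\Delta$.
Hence $|\phi(u)-\phi(v)|\le2r\Delta+r\Delta$, as required.

Otherwise some grid separates $Z_u$ from $Z_v$, and in that grid both depths are at most
$\Delta$. Hence $\phi(u),\phi(v)\le2r\Delta$, and the contribution is
$w_{uv}(\phi(u)^2+\phi(v)^2)\le8r^2\Delta^2w_{uv}$.
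\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:progress}]
Fix an $S$ for which (a) and (b) of Lemma~\ref{lem:projection} hold. For the analysis,
draw independent random grids of all levels $0,\dots,h$. Expectations below are over these
grids. Let $\Gamma_i$ be the quantity $\Gamma$ of Lemma~\ref{lem:drop} for the relaxation
built from levels $i$ and $i+1$.

\emph{Interpolation.} For $i<h$, let $C^{(i)}_v:=X_u$, where $u$ is the smallest node
whose point $Z_u$ shares a level-$i$ cube with $Z_v$. Let $C^{(h)}_v:=X_1$ for all $v$.
Then
\begin{equation}\label{eq:close}
\|C^{(i)}_v-X_v\|_2\le2\cdot2^i\qquad\text{for all $v\in V$ and $0\le i\le h$.}
\end{equation}
For $i<h$ this follows from (a), since $\|Z_u-Z_v\|_\infty\le2^i-1$. For $i=h$ it follows
from Fact~\ref{fact:crude}, since $\sqrt n\|X\|_L\le NM\le2^h$. Define the matrix
$F^{(i)}$ by its rows
\[
F^{(i)}_v:=\frac{\E\big[\psi_i(v)\,C^{(i)}_v\big]}{\mu_i}.
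\]
By Lemma~\ref{lem:depth}, $F^{(i)}_v$ is a weighted average of the possible values of
$C^{(i)}_v$. In particular, all rows of $F^{(h)}$ are equal, so
$\langle X,F^{(h)}\rangle_L=0$. By~\eqref{eq:close}, all rows of $X-F^{(0)}$ have norm at
most $2$, so $\|X-F^{(0)}\|_L\le4\sqrt M\le\|X\|_L/2$. Therefore
\begin{equation}\label{eq:telescope}
\tfrac12\|X\|_L^2\ \le\ \langle X,F^{(0)}\rangle_L
\ =\ \sum_{i=0}^{h-1}\langle X,\,F^{(i)}-F^{(i+1)}\rangle_L .
\end{equation}

\emph{One scale.} Fix $i<h$, let $r=2^i$, and let $(\cP,\phi)$ be built from levels $i$
and $i+1$. The two grids are independent, so
\[
F^{(i)}_v-F^{(i+1)}_v
=\E\bigg[\psi_i(v)\,\psi_{i+1}(v)\cdot\frac{C^{(i)}_v-C^{(i+1)}_v}{\mu_i\,\mu_{i+1}}\bigg].
\]
The fraction depends on $v$ only through the two cubes containing $Z_v$. It therefore
takes a single value $a_P\in\R^n$ on each part $P$, and
\[
F^{(i)}-F^{(i+1)}=\E\sum_{P\in\cP}\phi_P\,a_P^\top,
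\qquad
\|a_P\|_2\le\frac{2r+4r}{\frac r{4k}\cdot\frac{2r}{4k}}=\frac{48k^2}{r},
\]
where the bound uses~\eqref{eq:close} and Lemma~\ref{lem:depth}. By Cauchy--Schwarz,
Lemma~\ref{lem:bumps}, and (b),
\[
\sum_P\|g_P\|_2\le\sqrt{\Gamma_i}\,\Big(\sum_P\|\phi_P\|_L^2\Big)^{1/2}
\le\sqrt{\Gamma_i}\cdot9r\sqrt k\,\|X\|_L .
\]
Since $\langle X,\phi_Pa_P^\top\rangle_L=\langle g_P,a_P\rangle$, the factors of $r$
cancel and we obtain
\begin{equation}\label{eq:scale}
\langle X,\,F^{(i)}-F^{(i+1)}\rangle_L\le432\,k^{5/2}\,\|X\|_L\;\E\sqrt{\Gamma_i}.
\end{equation}

\emph{Summing over scales.} By Jensen's inequality, \eqref{eq:telescope},
and~\eqref{eq:scale},
\[
\frac1h\sum_{i=0}^{h-1}\E\,\Gamma_i
\ \ge\ \Big(\frac1h\sum_{i=0}^{h-1}\E\sqrt{\Gamma_i}\Big)^2
\ \ge\ \frac{\|X\|_L^2}{864^2\,k^5h^2}.
\]
The left side is the expectation of $\Gamma$ under $\Sample(X)$, conditioned on $S$.
Properties (a) and (b) hold with probability at least $1/2$, and $\Gamma\ge0$ always. The
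theorem now follows from Lemma~\ref{lem:drop}, because $2\cdot4\cdot864^2<10^7$.
\end{proof}

\section{Distributed Laplacian Solvers}\label{sec:solver}

The solver first builds a list of relaxations, independently of $b$. It then applies this
list repeatedly to the residual. In this section, the \emph{cost} of a computation is its
number of CONGEST rounds plus its number of part-wise aggregations.

\subsection{Building the Relaxations}

Let $T:=\lceil\gamma^{-1}\ln(N^2n^c)\rceil=O(\log^8n)$, where $n^{-c}$ is the desired
failure probability. Start from $X^{(0)}:=N\cdot I$. For $t=1,\dots,T$, draw the $t$-th
relaxation as $\Sample(X^{(t-1)})$, let $R_t$ be its error matrix, and set
$X^{(t)}:=R_tX^{(t-1)}$. The nodes never compute these matrices. We write $\Sweep_t(x,b)$
for the result of applying the first $t$ relaxations to $x$, in order, with right-hand
side $b$.

\begin{lemma}[Convergence]\label{lem:converge}
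With probability at least $1-n^{-c}$, every $b\in\R^n$ with sum zero satisfies
\[
\|b-L\,\Sweep_T(0,b)\|_\infty\le\|b\|_\infty/5 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:drop}, $\|X^{(t)}\|_L$ never increases, and it starts at
$N\sqrt{\tr L}\le N\sqrt M$. Let $\Phi_t:=\|X^{(t)}\|_L^2$ if this exceeds $64M$, and
$\Phi_t:=0$ otherwise. Theorem~\ref{thm:progress}, applied conditionally on $X^{(t-1)}$,
gives $\E\Phi_t\le(1-\gamma)\E\Phi_{t-1}$. Thus $\E\Phi_T\le Mn^{-c}$. By Markov's
inequality, $\|X^{(T)}\|_L\le8\sqrt M$ with probability at least $1-n^{-c}$.

Assume this bound. The sweep multiplies the initial error $-L^\dagger b$ by
$R_T\cdots R_1=X^{(T)}/N$, so its residual is $LX^{(T)}L^\dagger b/N$. Cauchy--Schwarz on
each edge gives $\|Xy\|_L\le\|X\|_L\|y\|_2$ for all $X$ and $y$. Together with
Fact~\ref{fact:crude}, this bounds the Euclidean norm of the residual by
\[
\frac{\sqrt M}{N}\,\|X^{(T)}\|_L\,\|L^\dagger b\|_2
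\le\frac{8M^2\sqrt n}{N}\,\|b\|_\infty\le\frac{\|b\|_\infty}5 .\qedhere
\]
\end{proof}

\begin{lemma}[Implementation]\label{lem:implement}
With high probability, the $T$ relaxations can be drawn at cost $O(kT^3)$. Afterwards, for
integer vectors $x,b$ with entries bounded by $\poly(n)$ and any $t\le T$, the vector
$\Sweep_t(x,b)$ can be computed exactly at cost $O(T^2)$.
\end{lemma}

\begin{proof}
For each relaxation, node $v$ stores $\phi(v)$, the name of its part $P$, and $d_P$. To
apply~\eqref{eq:update}, neighbors exchange their entries of $x$, and each part sums the
numbers $\phi(v)\,(b-Lx)(v)$. Each $\phi(v)$ is a positive integer at most
$4^h=\poly(n)$, so each $d_P$ is a power of two between $2$ and $\poly(n)$. One update
therefore adds $O(\log n)$ bits on either side of the binary point, and all numbers in a
sweep have $O(T\log n)$ bits. By Fact~\ref{fact:routines}(ii), an update costs $O(T)$ and
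a sweep costs $O(T^2)$.

To draw the $t$-th relaxation, each node picks its own row of $S$. For each column $s$ of
$S$,
\[
X^{(t-1)}s=\Sweep_{t-1}(Ns,0).
\]
So after $k$ sweeps each node $v$ knows $Z_v$, which it sends to its neighbors. Node $1$
draws the level and the two shifts, and broadcasts them by aggregating over the single
part $V$. Each node now knows which of its edges are kept, and the values of $\phi$ at
itself and its neighbors. Fact~\ref{fact:routines}(i) names the parts. After neighbors
exchange these names, each part computes
$\|\phi_P\|_L^2=\sum_{v\in P}\phi(v)\,(L\phi_P)(v)$, and hence $d_P$. The sweeps dominate
the cost, which is $O(kT^2)$ per relaxation.
\end{proof}

\subsection{Putting Everything Together}

It remains to run iterative refinement. We round each residual, so that the length of the
transmitted numbers depends neither on $\eps$ nor on the precision of $b$.

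\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Build the relaxations, and assume the conclusion of Lemma~\ref{lem:converge}. By
aggregating exponents, the nodes either learn that $b=0$ and output $0$, or learn the
power of two $\sigma$ with $\|b\|_\infty\le\sigma<2\|b\|_\infty$. Set $x:=0$ and $q:=b$,
and repeat the following $J:=\lceil\log_2(8M^2/\eps)\rceil$ times.
\begin{enumerate}
\item Set $\tilde b(v):=\lfloor q(v)/\sigma\rfloor$ for $v\ne1$, and
$\tilde b(1):=-\sum_{v\ne1}\tilde b(v)$.
\item Compute $\tilde x:=\Sweep_T(0,\tilde b)$ and $L\tilde x$.
\item Update locally $x\leftarrow x+\sigma\tilde x$ and $q\leftarrow q-\sigma L\tilde x$,
and then $\sigma\leftarrow\sigma/2$.
\end{enumerate}
Throughout, $q=b-Lx$ has sum zero. We claim that $\|q\|_\infty\le4n\sigma$ is an
invariant. It holds initially. If it holds before an iteration, then Step~1 gives
$\|q-\sigma\tilde b\|_\infty\le n\sigma$, and so $\|\tilde b\|_\infty\le5n$. By
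Lemma~\ref{lem:converge},
\begin{equation}\label{eq:test}
\|\tilde b-L\tilde x\|_\infty\le n .
\end{equation}
Hence $\|q-\sigma L\tilde x\|_\infty\le2n\sigma=4n(\sigma/2)$, which proves the claim.

At the end, $\|q\|_2\le8n^{3/2}2^{-J}\|b\|_\infty\le\eps\|b\|_2/M$. By
Fact~\ref{fact:crude},
\[
\|x-L^\dagger b\|_L=\|q\|_{L^\dagger}\le\sqrt M\,\|q\|_2
\le\frac{\eps\|b\|_2}{\sqrt M}\le\eps\min\{\|b\|_{L^\dagger},\|b\|_L\}.
\]
Each $\tilde b$ is an integer vector with entries bounded by $5n$. By
Lemma~\ref{lem:implement}, the total cost is
$O(kT^3+JT^2)=\polylog(n)\log(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
Implement the oracle of Theorem~\ref{thm:reduction} by the corresponding algorithm of
Theorem~\ref{thm:pa}. If $\log(1/\eps)\le n$, there are $\poly(n)$ calls, and by a union
bound all of them succeed with high probability.

For smaller $\eps$, the union bound still covers the construction of the relaxations.
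During refinement, we perform the aggregations over all of $V$ deterministically on a
fixed tree. This takes $O(D)$ rounds on a BFS tree, or $O(\log n)$ rounds on a balanced
binary tree in NCC, which is within each of the stated bounds. After each sweep we use the
tree to test~\eqref{eq:test}, and we repeat the sweep if the test fails. Each attempt fails
with probability at most $n^{-c}$. By Markov's inequality, $2J$ attempts suffice with
probability at least $1-2n^{-c}$.
\end{proof}

\section{Conclusions}

We reduced Laplacian systems with polynomially bounded integer weights to
$\polylog(n)\log(1/\eps)$ ordinary part-wise aggregations and CONGEST rounds. Any faster
aggregation algorithm for unknown networks will thus carry over to Laplacian systems with
only a polylogarithmic loss. We have favored short proofs over small exponents: as
analyzed, building the relaxations costs $O(\log^{25}n)$, and we make no claim of
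practicality. It would be interesting to reduce this overhead substantially, and to find a
deterministic replacement for $\Sample$.

\appendix

\section{Omitted Proofs}\label{app:proofs}

We prove the two standard facts from Section~\ref{sec:prelim}.

\begin{proof}[Proof of Fact~\ref{fact:crude}]
There are at most $n^2/2$ edges, so $\tr L\le M$. This also bounds the largest eigenvalue.
Any two nodes are joined by a path of fewer than $n$ edges, each of weight at least $1$.
Cauchy--Schwarz along this path gives $\|X_u-X_v\|_2\le\sqrt n\|X\|_L$. Finally, a vector
$y$ with sum zero satisfies $\|y\|_\infty\le\max_{u,v}|y(u)-y(v)|\le\sqrt n\|y\|_L$. Hence
$\|y\|_2^2\le n^2\|y\|_L^2\le M\|y\|_L^2$, which bounds the nonzero eigenvalues from below.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:routines}]
(i) We use Bor\r{u}vka's algorithm with random merging, as in~\cite{GH16}. Start with
singleton parts. In each phase, the node that names a part flips a fair coin and announces
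it to the part. Neighbors then exchange names and coins. Each tails part finds the
smallest name of a heads part joined to it by an edge of $E'$, and adopts that name if
there is one. Parts remain connected in $(V,E')$ and named by a member. A phase takes
$O(1)$ rounds and aggregations. A part that is not yet a whole component loses its name
with probability at least $1/4$. The expected number of such parts after $j$ phases is
thus at most $n(3/4)^j$, and $O(\log n)$ phases suffice with high probability.

(ii) Write each integer in base $n$, giving every digit the sign of the integer. Sum each
digit position with one aggregation; these sums have $O(\log n)$ bits. Each node then
recombines the sums locally.
\end{proof}

\end{document}
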